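\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Hy}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Curvature replaces dimension: lower bounds for\\ projection-free stochastic optimization on Riemannian manifolds}
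\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The guarantees of stochastic Riemannian Frank-Wolfe methods involve neither the dimension nor the curvature of the manifold. We show that curvature alone limits how far they can be improved. We construct three-dimensional Hadamard manifolds, with curvature depending on $\epsilon$ and feasible sets of bounded diameter, on which every randomized algorithm needs $\Omega(\epsilon^{-4})$ bounded stochastic gradients to bring the Frank-Wolfe gap of a smooth function below $\epsilon$. It needs $\Omega(\epsilon^{-3})$ if every sample is smooth, and $\Omega(\sqrt m\,\epsilon^{-2})$ for a sum of $m\le\epsilon^{-2}$ smooth functions. Frank-Wolfe methods attain all three bounds. For exact gradients, dimension three is a threshold: $\Omega(\epsilon^{-2})$ calls are necessary there, while $O(\epsilon^{-5/3})$ suffice on every Hadamard surface. When the objective is geodesically convex but the samples need not be, we determine the curvature-free complexity up to a logarithm. For a smooth objective with bounded stochastic gradients it is $\widetilde\Theta(\epsilon^{-3})$, already on hyperbolic planes, whereas the Euclidean rate is $\epsilon^{-2}$.
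\end{abstract}

\section{Introduction}
This paper concerns the oracle complexity of the problems
\begin{align}
\min_{x\in\Xc}\ \Phi(x)&:=\E_\xi[\phi(x,\xi)],\label{eq:stoch}\\
\min_{x\in\Xc}\ \Phi(x)&:=\tfrac1m\textstyle\sum_{i=1}^m\phi_i(x),\label{eq:sum}
\end{align}
in which $\Phi$ is smooth and $\Xc$ is a compact, geodesically convex (g-convex) subset of a Riemannian manifold $\Mc$. \citet{ws} gave three Frank-Wolfe methods for these problems. For each they bounded the number of gradient calls, and of calls to a Riemannian ``linear'' oracle, needed to reach accuracy $\epsilon$. The geometry enters their bounds only through the diameter of $\Xc$. We call such bounds \emph{curvature-free}.

There are two reasons to ask whether these bounds can be improved. First, the evidence that they are optimal is Euclidean, and it uses a dimension that grows with $1/\epsilon$. Low dimension is easier: on the unit cube in $\R^3$, an $\epsilon$-stationary point can be found with $O(\epsilon^{-1}\log(1/\epsilon))$ evaluations instead of $\epsilon^{-2}$ \citep{bm}. Second, on convex objectives stochastic Frank-Wolfe is slower than Euclidean stochastic gradient descent. This could be a defect of the method, or it could be the price of a guarantee that ignores curvature.

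We show that a curvature-free nonconvex guarantee gains nothing from being restricted to dimension three, and that the slower convex rate is such a price. In both cases the hard manifold depends on $\epsilon$, as the dimension does in Euclidean lower bounds.

\subsection{Summary of main contributions}
\begin{itemize}
\item We determine the curvature-free complexity of reaching a small Frank-Wolfe gap, up to universal constants, in the parameter range of Theorem~\ref{thm:nc}. The lower bound holds on three-dimensional Hadamard manifolds. It covers randomized algorithms that see function values and reuse samples, and it requires gradient and smoothness bounds of every sample, not merely on average.
\item For g-convex $\Phi$ with possibly nonconvex components, we determine the curvature-free complexity up to one logarithm (Theorem~\ref{thm:cvx}). The hard instances live on surfaces of constant curvature.
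\item On every Hadamard surface, $O(\epsilon^{-5/3})$ exact gradient calls suffice for a smooth function with bounded gradient (Theorem~\ref{thm:surface}). Three is therefore the smallest dimension in which the rate $\epsilon^{-2}$ is tight on Hadamard manifolds.
\item For methods that stay in the geodesic convex hull of the linear oracle's answers, the same instances give matching lower bounds on linear oracle calls, again up to a logarithm in the g-convex case (Theorem~\ref{thm:rlo}).
\end{itemize}
Table~\ref{tab} lists the main special cases. The upper bounds in the table (Theorem~\ref{thm:upper}) are routine adaptations of Euclidean arguments. The new content is the lower bounds and the result on surfaces.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lccc}
\toprule
 & \citet{ws} & Optimal, nonconvex & Optimal, g-convex\\
\midrule
Stochastic, smooth mean & $O(\epsilon^{-4})$ & $\Theta(\epsilon^{-4})$ & $\widetilde\Theta(\epsilon^{-3})$\\
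Stochastic, smooth samples & $O(\epsilon^{-3})$ & $\Theta(\epsilon^{-3})$ & $\Theta(\epsilon^{-2})$\\
$m\le\epsilon^{-2}$ smooth components & $O(m+m^{2/3}\epsilon^{-2})$ & $\Theta(\sqrt m\,\epsilon^{-2})$ & $\widetilde\Theta(\sqrt m\,\epsilon^{-1})$\\
Linear oracle, hull methods & $O(\epsilon^{-2})$ & $\Theta(\epsilon^{-2})$ & $\widetilde\Theta(\epsilon^{-1})$\\
\bottomrule
\end{tabular}
\caption{Curvature-free oracle complexities when the diameter and the bounds on smoothness, gradients and initial gap equal one. The nonconvex lower bounds hold in dimension three and the g-convex ones in dimension two. A tilde marks the loss of one logarithm in the lower bound.}
\label{tab}
\end{table}

\subsection{Related work}
In high-dimensional Euclidean space, \citet{carmon} proved the $\epsilon^{-2}$ lower bound for stationary points. \citet{arjevani} proved $\epsilon^{-4}$ under bounded variance and $\epsilon^{-3}$ under mean-squared smoothness. For finite sums, \citet{spider} proved $\sqrt m\,\epsilon^{-2}$ under mean-squared smoothness, and \citet{peng} recently obtained the tight bound for individually smooth components. Fixed dimension is studied by \citet{vavasis}, \citet{bm}, \citet{hz} and the recent preprint \citep{fixed}. Our algorithm for surfaces builds on the cut-and-flow method of \citet{bm}. The classical lower bounds for the Euclidean linear oracle use a high-dimensional simplex \citep{jaggi,lan}.

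\citet{hm} showed that the volume growth of the hyperbolic plane obstructs acceleration when the oracle is slightly noisy. \citet{cb22,cb23} extended this to exact oracles. Their results imply the case $m=1$ of Theorem~\ref{thm:cvx} for deterministic algorithms. We borrow their device of absorbing a small nonconvex perturbation into a squared distance. \citet{cris} and \citet{wu} determined the deterministic complexity of Lipschitz g-convex optimization in high-dimensional hyperbolic space. To our knowledge, no earlier lower bound multiplies the cost of curvature by the cost of sampling, or treats the nonconvex Frank-Wolfe gap on curved spaces of fixed dimension.

The matching Euclidean Frank-Wolfe rates are due to \citet{hl} and \citet{ysc}, among others. They use minibatches or the recursive estimator of \citet{sarah} and \citet{spider}, which \citet{rspider} carried over to manifolds. Hiding information in a small bias is a standard device \citep{agarwal}. The proof of Lemma~\ref{lem:search} adapts the idea of restoring density from communication complexity \citep{gpw}.

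\section{Background and Notation}
Throughout, $c$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal.

\subsection{Riemannian manifolds}
A \emph{Hadamard manifold} is complete and simply connected and has nonpositive sectional curvature. All our manifolds are of this kind, so geodesics are unique and $\Exp_x^{-1}$ is globally defined. We write $\Gamma_x^y$ for parallel transport along the geodesic from $x$ to $y$. The angles of a geodesic triangle are at most those of the Euclidean triangle with the same sides. The \emph{defect} of a triangle is $\pi$ minus its angle sum. On a surface, parallel transport around a triangle is a rotation by its defect.

We denote by $\Hy$ the hyperbolic plane of curvature $-1$, with metric $\mathfrak g$. On $\Hy$, the Hessian of $\frac12d(\cdot,p)^2$ has eigenvalues in $[1,1+d(\cdot,p)]$.

For a smooth function $W>0$ on $\R$, the \emph{warped product} is $\R\times\Hy$ with metric $dr^2+W(r)^2\mathfrak g$. We use three standard facts \citep{bo}. If $W$ is convex, this is a Hadamard manifold. Along a geodesic $(r(t),y(t))$, the point $y(t)$ moves monotonically along a geodesic of $\Hy$, and
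\begin{equation}\label{eq:geod}
\ddot r=W(r)W'(r)\,\norm{\dot y}_{\mathfrak g}^2 .
\end{equation}
Finally, for a function $f(r,y)$ and a vector field $X$ on $\Hy$,
\begin{equation}\label{eq:hess}
\begin{gathered}
\Hess f(\partial_r,\partial_r)=f_{rr},\qquad \Hess f(\partial_r,X)=Xf_r-\tfrac{W'}{W}Xf,\\
\Hess f(X,X)=\Hess_{\Hy}f(X,X)+\tfrac{W'}{W}f_r\norm X^2 .
\end{gathered}
\end{equation}

\subsection{Smoothness, convexity and stationarity}
A function $f$ is \emph{$L$-smooth} on $\Xc$ if $\norm{\grad f(y)-\Gamma_x^y\grad f(x)}\le L\,d(x,y)$ for all $x,y\in\Xc$. This holds if $\norm{\Hess f}\le L$ on $\Xc$. The \emph{Frank-Wolfe gap} is
\[
\Gc(x)=\max_{z\in\Xc}\ \ip{-\grad\Phi(x)}{\Exp_x^{-1}(z)} .
\]
Let $\Phi^*=\min_\Xc\Phi$. If $\Phi$ is g-convex on $\Xc$, then $\Phi(x)-\Phi^*\le\Gc(x)$.

We call the functions $\phi_i$ or $\phi(\cdot,\xi)$ the \emph{components}. We treat $m$ as an upper bound on their number, with $m=\infty$ for problem~\eqref{eq:stoch}. The set $\Xc$ has diameter at most $D$ and contains a given starting point $x_0$. On $\Xc$ we assume:
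\begin{itemize}
\item[(A1)] $\Phi$ is $L$-smooth;
\item[(A2)] every component is $\bar L$-smooth, where $L\le\bar L\le\infty$;
\item[(A3)] every component has gradient norm at most $C\le\infty$.
\end{itemize}
An infinite constant means that the assumption is dropped. At least one of $m$ and $C$ is finite. For nonconvex objectives we also assume
\begin{itemize}
\item[(A4)] $\Phi(x_0)-\Phi^*\le\Delta$, where $\Delta\le\min\{LD^2,CD\}$.
\end{itemize}
This is the natural range of $\Delta$: the gap never exceeds $CD$, and one full Frank-Wolfe step reduces it to $LD^2$. Our bounds are expressed through
\begin{equation}\label{eq:params}
n_0=\min\Bigl\{m,\frac{C^2D^2}{\epsilon^2}\Bigr\},\qquad
n=\min\Bigl\{n_0,\frac{\bar L^2D^4}{\epsilon^2}\Bigr\},\qquad
\Lambda=\min\{Ln,\ \bar L\sqrt n\}.
\end{equation}
Here $n_0$ is the cost of a first gradient estimate, $n$ is the cost of a later one, and $\Lambda/L$ is the average cost of one Frank-Wolfe step. By rescaling the metric, we take $D=1$ in the proofs.

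\subsection{Oracle models}
A \emph{gradient call} returns the value and the gradient of one component at any chosen point of $\Mc$. In problem~\eqref{eq:sum} the algorithm chooses the index. In problem~\eqref{eq:stoch} it draws a fresh sample or reuses an old one. An algorithm that chooses indices can simulate sampling, so lower bounds for finite sums also apply to~\eqref{eq:stoch}.

The \emph{Riemannian linear oracle} (RLO) maps $x\in\Xc$ and $g\in T_x\Mc$ to a minimizer of $\ip{g}{\Exp_x^{-1}(z)}$ over $z\in\Xc$. Algorithms know $\Mc$ and $\Xc$, may be randomized, have a fixed budget of calls, and output a point $\hat x\in\Xc$. A \emph{hull method} evaluates the objective, and chooses its output, only in the geodesic convex hull of $x_0$ and the RLO answers received so far. Frank-Wolfe methods are hull methods.

\section{Algorithms}
We first record the upper bounds that Section~\ref{sec:lower} will match. We then show that surfaces admit a faster method.

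\subsection{Frank-Wolfe with recursive gradient estimates}
Given an estimate $g'$ of $\grad\Phi(x')$, a \emph{transfer} to $x$ with batch size $b$ draws $b$ independent components $\phi_{i_1},\dots,\phi_{i_b}$ and returns
\[
g=\Gamma_{x'}^xg'+\frac1b\sum_{j=1}^b\bigl(\grad\phi_{i_j}(x)-\Gamma_{x'}^x\grad\phi_{i_j}(x')\bigr).
\]
We compute once, with $O(n_0)$ calls, an estimate $\bar g$ of $\grad\Phi(x_0)$ whose mean-square error is at most $\epsilon^2$. It is the full gradient or a minibatch average.

Algorithm~\ref{alg} runs at an accuracy $\delta$ with $\epsilon\le\delta\le\min\{L,C\}$. Let $n_\delta$ and $\Lambda_\delta$ be the quantities~\eqref{eq:params} with $\delta$ in place of $\epsilon$. A \emph{refresh} is the full gradient if $n_\delta=m$, a minibatch average of size $\lceil n_\delta\rceil$ if $n_\delta=C^2/\delta^2$, and otherwise a transfer of $\bar g$ with batch size $\lceil n_\delta\rceil$.

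\begin{algorithm}[ht]
\caption{Frank-Wolfe at accuracy $\delta$, started at $y_0\in\Xc$ (for $D=1$)}\label{alg}
\begin{algorithmic}[1]
\State $\eta\gets\delta/L$, \quad $q\gets\max\{1,\lceil L\sqrt{n_\delta}/\bar L\rceil\}$
\For{$k=0,\dots,K-1$}
\State If $q$ divides $k$, let $g_k$ be a refresh at $y_k$.
\State Otherwise, let $g_k$ be the transfer of $g_{k-1}$ to $y_k$ with batch size $b=\lceil q\bar L^2/L^2\rceil$.
\State $z_k\gets\argmin_{z\in\Xc}\ip{g_k}{\Exp_{y_k}^{-1}(z)}$, \quad $y_{k+1}\gets\Exp_{y_k}\bigl(\eta\Exp_{y_k}^{-1}(z_k)\bigr)$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lem}[Accuracy and cost of the estimates]\label{lem:est}
Algorithm~\ref{alg} makes $O(n_\delta+K\Lambda_\delta/L)$ gradient calls, and $\E\norm{g_k-\grad\Phi(y_k)}^2\le3\delta^2$ for all $k$.
\end{lem}
\begin{proof}
The error of a transfer is the transported old error plus a conditionally centered term of variance at most $\bar L^2d(x,x')^2/b$. Hence a refresh has mean-square error at most $2\delta^2$, and the transfers that follow it add at most $q\bar L^2\eta^2/b\le\delta^2$. If $q=1$, then $n_\delta=\Lambda_\delta/L$. If $q>1$, then $\Lambda_\delta=\bar L\sqrt{n_\delta}$, so $n_\delta/q\le\Lambda_\delta/L$ and $b\le4\Lambda_\delta/L$.
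\end{proof}

\begin{theorem}[Upper bounds]\label{thm:upper}
Assume (A1)--(A3).
\begin{enumerate}
\item[(i)] Under (A4) and for $\epsilon\le\Delta$, a hull method achieves $\E\,\Gc(\hat x)\le\epsilon$ with $O(n_0+\Lambda\Delta D^2/\epsilon^2)$ gradient calls and $O(L\Delta D^2/\epsilon^2)$ RLO calls.
\item[(ii)] If $\Phi$ is g-convex and $\epsilon\le\min\{LD^2,CD\}$, a hull method achieves $\E\,\Phi(\hat x)-\Phi^*\le\epsilon$ with $O(n_0+\Lambda D^2/\epsilon)$ gradient calls and $O(LD^2/\epsilon)$ RLO calls.
\end{enumerate}
\end{theorem}
\begin{proof}
It suffices to reach accuracy $5\epsilon$. Smoothness and the choice of $z_k$ give, for any step size $\eta\le1$,
\begin{equation}\label{eq:step}
\Phi(y_{k+1})\le\Phi(y_k)-\eta\,\Gc(y_k)+2\eta\norm{g_k-\grad\Phi(y_k)}+\tfrac12L\eta^2 .
\end{equation}
With $\eta=\delta/L$, Lemma~\ref{lem:est} yields $\E\Phi(y_{k+1})\le\E\Phi(y_k)-\eta(\E\,\Gc(y_k)-4\delta)$. For (i), take $y_0=x_0$, $\delta=\epsilon$ and $K=\lceil L\Delta/\epsilon^2\rceil$, sum over $k$, and output a uniformly random iterate.

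For (ii), the same inequality shows that $K=\lceil2L/\delta\rceil$ steps reduce an expected optimality gap of at most $10\delta$ to at most $4\delta+6e^{-2}\delta\le5\delta$. Let $j$ be maximal with $2^j\epsilon\le\min\{L,C\}$. By~\eqref{eq:step}, one step from $x_0$ with $\eta=1$ and gradient estimate $\bar g$ leaves an expected gap of at most $\min\{C,L/2+2\epsilon\}\le5\cdot2^j\epsilon$. Now run Algorithm~\ref{alg} successively with $\delta=2^{j-1}\epsilon,\dots,\epsilon$. Since $n_\delta\le\Lambda_\delta/\delta$ and $\Lambda_\delta\le\Lambda$, each run costs $O(\Lambda/\delta)$ gradient calls and $O(L/\delta)$ RLO calls. Both sums are geometric.
\end{proof}

\subsection{A faster method on surfaces}
On a surface, strong curvature forces a smooth function to have a small gradient, while weak curvature limits the size of $\Xc$. Either alternative helps the algorithm.

\begin{theorem}[Hadamard surfaces]\label{thm:surface}
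Let $\Mc$ be a Hadamard surface, let $m=1$, assume (A1) and (A3), and let $\epsilon\le LD^2$. A deterministic algorithm finds $\hat x$ with $\Gc(\hat x)\le\epsilon$ using $O\bigl((LD^2/\epsilon)^{5/3}+CD/\epsilon\bigr)$ gradient calls.
\end{theorem}

We normalize $L=D=1$ and put $r=\epsilon/40$. The proof rests on the following dichotomy.

\begin{lem}[Small gradient or small net]\label{lem:net}
Either $\Xc$ contains a point at which every $1$-smooth function has gradient norm at most $\epsilon$, or $\Xc$ contains a $2r$-net $\mathcal N$ with $\log|\mathcal N|=O(1/\epsilon)$.
\end{lem}
\begin{proof}
Suppose that some geodesic triangle in $\Xc$ has perimeter at most $8r$ and defect at least $\frac14$. Transport the gradient at a vertex $x$ around this triangle. It is rotated by an angle in $[\frac14,\pi]$, and by smoothness it changes by at most $8r$. Thus $2\sin(\frac18)\norm{\grad\Phi(x)}\le8r$, and the first alternative holds.

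Suppose there is no such triangle. Take $x,y,z\in\Xc$ with $d(x,y)=d(x,z)=2r$ and with angle at most $\frac14$ at $x$. Let $y_t,z_t$ be the points at distance $t$ from $x$ on the two sides. The triangle $xy_tz_t$ is isosceles, so its base angles $A,B$ are at most $\pi/2$. Its defect is less than $\frac14$. By the first variation formula,
\[
\tfrac{d}{dt}d(y_t,z_t)=\cos A+\cos B\le\pi-A-B\le\tfrac14+\tfrac14 ,
\]
and so $d(y,z)\le r$. Split the directions at $x$ into $26$ arcs of length at most $\frac14$. We obtain at most $26$ \emph{successors} of $x$ in $\Xc$ such that every point of $\Xc$ at distance $2r$ from $x$ is within $r$ of one of them. If $z\in\Xc$ and $d(x,z)>2r$, then some successor of $x$ is closer to $z$ by at least $r$. Therefore $x_0$ and its first $\lceil1/r\rceil$ generations of successors form a $2r$-net.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm:surface})]
In the first case of Lemma~\ref{lem:net}, output the given point. In the second case, fix a complete geodesic and let $\tau(x)$ be the parameter of its point nearest to $x$. The function $\tau$ is continuous and its level sets are the perpendicular geodesics. So each nonempty \emph{wall} $\Sigma_t=\Xc\cap\{\tau=t\}$ is a geodesic segment of length at most one.

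A \emph{descent step} at $x$ computes $\Gc(x)$ and stops the algorithm if $\Gc(x)\le\epsilon$. Otherwise it takes an exact Frank-Wolfe step of size $\epsilon$. By~\eqref{eq:step}, this lowers $\Phi$ by at least $\epsilon^2/2$, and $\Phi\le\Phi(x)$ along the whole step.

We maintain a strip $\{t_-<\tau<t_+\}$, initially all of $\Mc$, and a point $x\in\Xc$ in the strip such that $\Phi>\Phi(x)$ on both bounding walls. Descent steps cannot leave the strip. In one round, let $t$ be a median of the values of $\tau$ at the net points in the strip. Evaluate $\Phi$ on a grid in $\Sigma_t$ that has spacing at most $\sigma=\epsilon^{2/3}$ and includes the endpoints. By smoothness, the best grid value is within $\sigma^2/8$ of $\min_{\Sigma_t}\Phi$. Move $x$ to the best grid point if that is an improvement, and take $\lceil\sigma^2/\epsilon^2\rceil$ descent steps. Now $\Phi(x)<\min_{\Sigma_t}\Phi$. We replace the strip by its part on the side of $\Sigma_t$ that contains $x$.

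A round costs $O(\epsilon^{-2/3})$ calls and at least halves the number of net points in the strip. After $O(1/\epsilon)$ rounds none remain. Then every point of $\Xc$ in the strip is within $2r$ of a bounding wall, so its value exceeds $\Phi(x)-2rC$. The algorithm therefore stops within $O(1+C/\epsilon)$ further descent steps.
\end{proof}

\section{Lower bounds}\label{sec:lower}
Our main result shows that Theorem~\ref{thm:upper}(i) is tight in dimension three.

\begin{theorem}[Nonconvex objectives]\label{thm:nc}
There is a universal $c>0$ such that the following holds for $\epsilon\le c\Delta$. Every algorithm that achieves $\E\,\Gc(\hat x)\le\epsilon$ on all instances that satisfy (A1)--(A4) on three-dimensional Hadamard manifolds makes at least
\[
c\Bigl(n_0+\frac{\Lambda\Delta D^2}{\epsilon^2}\Bigr)
\]
gradient calls.
\end{theorem}

The proof has three steps. We hide a leaf of a binary tree of depth $T$ so that each level costs $\Omega(n)$ reads. We then turn this search problem into the minimization of a function on a large hyperbolic disk. Finally, we take a smoothed cone over the disk. The cone has bounded diameter, but its objective still leads along the whole tree.

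In this section it suffices to build instances that satisfy the assumptions up to universal factors and on which the expected error is $\Omega(\epsilon)$. Rescaling the metric and the objective restores the assumptions, and running the construction with a constant multiple of $\epsilon$ restores the accuracy. This changes the quantities~\eqref{eq:params} by constant factors only. Our instances are random, and averaging yields a fixed hard instance for each algorithm.

We first dispose of the term $n_0$.

\begin{lem}[Cost of one gradient]\label{lem:coin}
Let $\epsilon\le C$ and let $\Xc$ be a Euclidean ball of diameter one centered at the origin. There are linear components satisfying (A3), with $\norm{\grad\Phi}=\epsilon$, for which fewer than $cn_0$ calls leave $\E\,\Gc(\hat x)=\E\,\Phi(\hat x)-\Phi^*\ge\epsilon/8$.
\end{lem}
\begin{proof}
Let $\sigma$ be a random sign and let $x^{(1)}$ be the first coordinate. We take $\Phi=\sigma\epsilon x^{(1)}$, so that the error is at least $\epsilon/2$ when $\sigma\hat x^{(1)}\ge0$. If $n_0<32$, we use one component and note that at least one call is needed. Otherwise let $s=\lfloor\sqrt{n_0/2}\rfloor\ge4$. Use $2s^2$ components $\pm s\epsilon x^{(1)}$ in random order, of which $s^2+\sigma s$ carry the plus sign. While fewer than $s^2/4$ components have been seen, the probability that the next one is positive lies in $[\frac14,\frac34]$ and changes by at most $2/s$ with $\sigma$. Each call thus contributes $O(s^{-2})$ to the Kullback--Leibler divergence between the two transcripts. By Pinsker's inequality, $cs^2$ calls leave $\sigma\hat x^{(1)}\ge0$ with probability at least $\frac14$.
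\end{proof}

\subsection{A search problem on a tree}
Let $V$ be the tree of binary strings of length at most $T$, with root $\varnothing$. Let $\omega$ be a uniformly random leaf, and let $J_v$ be the length of the longest common prefix of $v\in V$ and $\omega$.

We hide the numbers $J_v$ in a table $Y$ with one row for each node and $M$ columns. If $n<3$, put $M=1$ and $Y_{v,1}=J_v$. Otherwise put
\[
s=\lfloor\sqrt{n/3}\rfloor,\qquad M=3s^2,\qquad B_v=s\lfloor J_v/s\rfloor .
\]
Row $v$ has $s(s+J_v-B_v)$ \emph{high} entries, equal to $B_v+2s$. Its other entries are \emph{low}, equal to $B_v-s$. Each kind makes up at least a third of the row. Given $\omega$, the rows are shuffled uniformly and independently. In both cases,
\begin{equation}\label{eq:table}
\frac n4\le M\le n,\qquad \frac1M\sum_{i=1}^MY_{v,i}=J_v,\qquad|Y_{v,i}-J_v|\le2\sqrt n .
\end{equation}

\begin{lem}[Cost of the search]\label{lem:search}
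There are universal $c_0>0$ and $T_0\ge20$ such that, for $T\ge T_0$, an algorithm that adaptively reads at most $c_0nT$ entries of $Y$ outputs a node $\hat v$ with $J_{\hat v}\ge T/2$ with probability at most $\frac12$.
\end{lem}
\begin{proof}
Fix the random bits of the algorithm, and suppose that it reads $N$ entries, none of them twice. We will disclose additional information along the way. Let $\pi$ be the conditional law of $\omega$ given everything read or disclosed, and let $\pi(w)$ be the probability that $w$ is a prefix of $\omega$. We maintain a node $u$ that is known to be a prefix of $\omega$, initially the root. With entropy $\Ent$ measured in bits, define
\[
I=T-\Ent(\pi),\qquad\Psi=I-\tfrac12|u| .
\]
Since $I\ge|u|$, we have $\Psi\ge I/2\ge0$. Initially $\Psi=0$. Observing a random variable increases $I$, in expectation, by its conditional mutual information with $\omega$.

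Before each read, and before the output, we apply two rules until neither applies.
\begin{enumerate}
\item Suppose that a proper descendant $w$ of $u$ has $p=\pi(w)>0$ and $\Ent(p,1-p)\le\frac12p(|w|-|u|)$. Disclose whether $w$ is a prefix of $\omega$, and if it is, set $u=w$. The expected change in $\Psi$ is $\Ent(p,1-p)-\frac12p(|w|-|u|)\le0$.
\item (Only if $M>1$.) Let $k$ be the least multiple of $s$ that exceeds $|u|$. If $k\le T$ and $k-|u|\le s/8$, disclose the prefix of $\omega$ of length $k$ and make it the new $u$. The expected change in $\Psi$ is at most $\frac12(k-|u|)\le s/16$. This happens at most $T/s$ times in the whole run.
\end{enumerate}
Each application lengthens $u$ or shrinks the support of $\pi$, so the process stops. Since $\Ent(p,1-p)\le p\log_2(e/p)$, every proper descendant $w$ of $u$ then has $\pi(w)\le e\,2^{-(|w|-|u|)/2}$.

Consider any node $v$ at this moment. If $u$ is not a prefix of $v$, then $J_v$ is known. Otherwise $J_v\ge|u|$ and $\pi(J_v\ge|u|+t)\le e\,2^{-t/2}$ for $t\ge1$. In that case, since Rule~2 does not apply, the nonnegative integer $B_v/s-\lfloor|u|/s\rfloor$ has mean $O(2^{-s/16})$. A nonnegative integer variable of mean $\mu$ has entropy $O(\sqrt\mu)$, by comparison with the geometric law. Hence, under $\pi$,
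\begin{equation}\label{eq:dense}
\Var(J_v)=O(1),\qquad\Ent(J_v)=O(1),\qquad\Ent(B_v)=O(s^{-2}).
\end{equation}

We now bound the information in a read from row $v$. If $M=1$, it is $O(1)$ by~\eqref{eq:dense}. Let $M>1$. All disclosures are functions of $\omega$ and the past. So, given $\omega$ and the past, the unread entries of each row are still uniformly shuffled.

Suppose first that $j<M/6$ entries of row $v$ have been read, $j'$ of them high. We disclose $B_v$, which costs $O(s^{-2})$. The new entry is then high with probability
\[
q=\frac{s(s+J_v-B_v)-j'}{M-j}\in\Bigl[\frac16,\frac56\Bigr].
\]
Given $B_v$, this is an affine function of $J_v$ with slope at most $1/s$. A bit with random bias $q$ carries at most $\Var(q)/(\E q\,(1-\E q))$ nats of information. Averaging over $B_v$ and using~\eqref{eq:dense}, the entry carries $O(s^{-2})=O(1/M)$ bits.

Suppose instead that at least $M/6$ entries of the row have been read. We disclose $J_v$, after which the row carries no further information about $\omega$. This costs $O(1)$ once for each such row, and there are at most $6N/M$ of them.

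At the end we disclose $J_{\hat v}$, at cost $O(1)$. Adding up the expected increments gives $\E\Psi\le T/16+O(N/M+1)$. If $J_{\hat v}\ge T/2$, then $I\ge T/2$ and $\Psi\ge T/4$. So this event has probability at most $\frac14+O(N/(MT)+1/T)$, and the claim follows from $M\ge n/4$.
\end{proof}

\subsection{From the tree to the hyperbolic plane}
Let $\ell\ge6$, $T\ge T_0$ and $R=T\ell$. Place the nodes at points $p_v\in\Hy$ so that adjacent nodes are at distance $\ell$ and the edges at each node meet at angles $2\pi/3$. All these points lie in the closed disk $\Bc$ of radius $R$ about $p_\varnothing$. Put $\rho_v=\log\cosh d(\cdot,p_v)$. From $\Hess\cosh d=(\cosh d)\,\mathfrak g$ we get
\begin{equation}\label{eq:rho}
\norm{\grad\rho_v}=\tanh d(\cdot,p_v),\qquad\Hess\rho_v=\mathfrak g-d\rho_v\otimes d\rho_v .
\end{equation}
In particular, $\rho_v$ is g-convex and $1$-smooth. A single exact gradient of $\rho_\omega$ would reveal $\omega$. The next lemma replaces $\rho_\omega$ by a function whose local behavior depends on only a few of the $J_v$.

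\begin{lem}[Localized distance function]\label{lem:local}
There are closed sets $U_v$ covering $\Hy$, with $p_v\in U_v$, and $C^\infty$ functions $h^0$ and $\psi_v$, all independent of $\omega$, such that $h=h^0+\sum_vJ_v\psi_v$ has the following properties.
\begin{enumerate}
\item[(a)] $h(p_\omega)=0$, and the gradient and Hessian of $h-\rho_\omega$ have norm $O(e^{-\ell/4})$ on $\Hy$.
\item[(b)] $U_v$ meets $U_w$ only if $v$ and $w$ are equal or adjacent. The function $\psi_v$ vanishes outside the sets $U_w$ with $w$ equal or adjacent to $v$. It has size $O(\ell)$, and its gradient and Hessian have norm $O(1)$.
\item[(c)] If $y\in U_v$ and $J_v<T/2$, then $d(y,p_\omega)\ge\rho_\omega(y)\ge R/4$.
\item[(d)] For every subtree $S$, some closed g-convex set contains all $U_v$ with $v\in S$ and misses all $U_v$ with $v$ at tree distance at least two from $S$.
\end{enumerate}
\end{lem}
\begin{proof}
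\emph{Half-planes.} Let $w\sim v$ be adjacent nodes and let $y\in\Hy$. Write $t=d(y,p_w)$, and let $\theta$ be the angle at $p_w$ between $y$ and $p_v$. Define $\kappa_{wv}$ and $\tau_{wv}$ by
\[
\kappa_{wv}(y)=\tanh t\cos\theta=\tanh\tau_{wv}(y).
\]
Then $\kappa_{wv}$ is a Klein coordinate centered at $p_w$, and $\tau_{wv}$ is the position of the foot of the perpendicular from $y$ to the line from $p_w$ to $p_v$. So $\tau_{wv}+\tau_{vw}=\ell$, and the level sets of $\tau_{wv}$ are geodesics. As half the difference of two Busemann functions, $\tau_{wv}$ has gradient and Hessian of norm at most one. Differentiating in polar coordinates gives $\norm{\grad\kappa_{wv}}\le1/\cosh t$. The law of cosines reads
\begin{equation}\label{eq:cos}
\rho_v-\rho_w=\log(\cosh\ell-\kappa_{wv}\sinh\ell).
\end{equation}

Let $H_{wv}=\{\tau_{wv}\ge\ell/4\}$. For $y\in H_{wv}$ we have $t\ge\ell/4$. The vector of Klein coordinates of $y$ is then within $(2-2\tanh(\ell/4))^{1/2}\le2e^{-\ell/4}<\frac12$ of the unit vector pointing to $p_v$. So for any other neighbor $u$ of $w$,
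\begin{equation}\label{eq:nest}
|\kappa_{wu}+\tfrac12|\le2e^{-\ell/4}\ \text{ on }H_{wv},\qquad
H_{wv}\subset\{\tau_{wu}<0\}=\{\tau_{uw}>\ell\}\subset H_{uw}.
\end{equation}
Put $\lambda=\log(\cosh\ell+\frac12\sinh\ell)\in(0,\ell]$ and $F_{wu}=\rho_u-\rho_w-\lambda$. By~\eqref{eq:rho}, \eqref{eq:cos} and~\eqref{eq:nest}, on $H_{wv}$ we have
\begin{equation}\label{eq:F}
\begin{gathered}
|F_{wu}|\le2e^{-\ell/4},\qquad\rho_u-\rho_w\ge\log\cosh\ell,\\
\norm{\Hess F_{wu}}\le2\norm{\grad F_{wu}}\le\frac{2}{\cosh d(\cdot,p_w)} .
\end{gathered}
\end{equation}

\emph{Cells.} Define $U_v=\bigcap_{w\sim v}H_{wv}=\{\tau_{vw}\le3\ell/4\text{ for all }w\sim v\}$. For a path $v_0,\dots,v_k$ in the tree, \eqref{eq:nest} gives
\begin{equation}\label{eq:chain}
U_{v_0}\subset H_{v_1v_0}\subset H_{v_2v_1}\subset\dots\subset H_{v_kv_{k-1}} .
\end{equation}
If $k\ge2$, it also gives $\tau_{v_kv_{k-1}}>\ell$ on $U_{v_0}$, so $U_{v_0}$ misses $H_{v_{k-1}v_k}$. This proves the first claim of (b). It also proves (d), for the intersection of the half-planes $H_{vw}$ over all edges with $w\in S$ and $v\notin S$. By~\eqref{eq:F} and~\eqref{eq:chain},
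\begin{equation}\label{eq:growth}
\cosh d(y,p_{v_j})\ge\cosh(\ell/4)\,(\cosh\ell)^{j-1}\qquad(y\in U_{v_0},\ 1\le j\le k).
\end{equation}
If $J_v<T/2$, the path from $v$ to $\omega$ has more than $T/2$ edges. Then $\rho_\omega\ge(T/2-1)(\ell-1)\ge R/4$ on $U_v$, which is (c).

Fix a smooth nondecreasing function $\vartheta$ that vanishes on $(-\infty,\frac14]$ and satisfies $\vartheta(t)+\vartheta(1-t)=1$. Put
\[
\chi_v=1-\sum_{w\sim v}\vartheta(\tau_{vw}/\ell).
\]
By~\eqref{eq:nest}, at most one term of the sum is nonzero at any point. So $0\le\chi_v\le1$, and $\chi_v$ vanishes outside $U_v$. Its gradient and Hessian have norm $O(1/\ell)$. The two terms that belong to one edge add up to one, and a tree has one more node than edges. Hence $\sum_v\chi_v=1$, and the $U_v$ cover $\Hy$.

\emph{The function.} Let $t_v=T+|v|-2J_v$ be the tree distance from $v$ to $\omega$. Let $v^+$ be the neighbor of $v$ toward $\omega$, with $\omega^+=\omega$. Define
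\[
f_v=\rho_v+\lambda t_v,\qquad h=\sum_v\chi_vf_{v^+}.
\]
Since $\chi_\omega(p_\omega)=1$, we have $h(p_\omega)=0$. If $v=v_0,\dots,v_k=\omega$ is the path from $v$ to $\omega$, then $\rho_\omega-f_{v^+}=\sum_{j=1}^{k-1}F_{v_jv_{j+1}}$. By~\eqref{eq:F}, \eqref{eq:chain} and~\eqref{eq:growth}, the gradient and Hessian of this sum are $O(e^{-\ell/4})$ on $U_v$. Near a point that lies only in $U_v$, we have $h=f_{v^+}$. Every other point lies in exactly two cells, $U_v$ and $U_w$ with $w=v^+$. Near it, $h=f_{v^+}+\chi_wF_{ww^+}$, where the last term is absent if $w=\omega$. Since $U_v\subset H_{wv}$, \eqref{eq:F} bounds the gradient and Hessian of that term by $O(e^{-\ell/4})$. This proves (a).

For $w\sim v$, the number $(1+t_v-t_w)/2$ equals one if $w=v^+$ and zero otherwise. Therefore
\[
h=\sum_v\chi_v\Bigl(\rho_v+\lambda t_v+\frac12\sum_{w\sim v}(1+t_v-t_w)F_{vw}\Bigr).
\]
This expression is affine in the numbers $J_v$, and the coefficient of $J_v$ is
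\[
\psi_v=-2\lambda\chi_v-\sum_{w\sim v}\bigl(\chi_vF_{vw}-\chi_wF_{wv}\bigr).
\]
On all of $\Hy$ we have $|F_{vw}|\le2\ell$, and the gradient and Hessian of $F_{vw}$ have norm at most two. With the bounds on $\chi_v$, this gives the rest of (b).
\end{proof}

We obtain a finite sum by substituting the columns of the table for the numbers $J_v$:
\[
h_i=h^0+\sum_vY_{v,i}\,\psi_v\qquad(i=1,\dots,M).
\]

\begin{cor}[A hard finite sum on $\Hy$]\label{cor:hard}
The mean of the $h_i$ is $h$. Each $h_i-h$ has size $O(\ell\sqrt n)$, and its gradient and Hessian have norm $O(\sqrt n)$. An algorithm that makes at most $c_0nT/6$ gradient calls to the $h_i$ outputs a point $y$ with $\rho_\omega(y)\ge R/4$ with probability at least $\frac12$.
\end{cor}
\begin{proof}
By Lemma~\ref{lem:local}(b), at most six of the $\psi_v$ are nonzero near any point. Together with~\eqref{eq:table}, this gives the first two claims. It also shows that six reads answer one call. For the last claim, apply Lemma~\ref{lem:search} to a node $\hat v$ with $y\in U_{\hat v}$, and use Lemma~\ref{lem:local}(c).
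\end{proof}

\subsection{Nonconvex objectives in dimension three}
\begin{proof}[Proof (Theorem~\ref{thm:nc})]
Lemma~\ref{lem:coin}, applied in $\R^3$, gives the term $n_0$. For the second term, put
\[
\beta=\frac\epsilon\Delta\le c,\qquad a=\frac{\epsilon n}{\Lambda}=\max\Bigl\{\frac\epsilon L,\frac{\epsilon\sqrt n}{\bar L}\Bigr\}\le1 .
\]
Fix a universal $\ell$ so large that the error in Lemma~\ref{lem:local}(a) is at most $\frac14$, and let $T=\lfloor1/(a\beta\ell)\rfloor$. If $c$ is small, then $\beta\le\frac18$ and $T\ge T_0$. Moreover,
\begin{equation}\label{eq:R}
\frac1{2a\beta}\le R\le\frac1{a\beta},\qquad nT=\Omega\Bigl(\frac{\Lambda\Delta}{\epsilon^2}\Bigr).
\end{equation}

\emph{The feasible set.} Let $\Mc$ be the warped product with the convex function $W(r)=a\sqrt{r^2+\beta^2}$. Let
\[
\Xc=[0,1]\times\Bc,\qquad x_0=(0,p_\varnothing).
\]
By~\eqref{eq:geod}, the coordinate $r$ along a geodesic is convex where it is positive and concave where it is negative. So a geodesic with endpoints in $\Xc$ keeps $r\in[0,1]$. Its projection to $\Hy$ stays in $\Bc$, and hence $\Xc$ is g-convex. Any two points of $\Xc$ can be joined through the slice $r=0$, so the diameter is at most $2+2a\beta R\le4$.

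\emph{The objective.} Let $P(0)=0$ and $P'(r)=(r+\beta)(2r-1)$. Fix a smooth nondecreasing function $Q$ that equals $0$ for $r\le\frac18$ and $1$ for $r\ge\frac14$. Define $M\le m$ components by
\[
\phi_i(r,y)=\Delta\Bigl(P(r)+Q(r)\Bigl(\frac{h_i(y)}R-4\Bigr)\Bigr).
\]
Their mean $\Phi$ is given by the same formula with $h$ in place of $h_i$. By~\eqref{eq:rho} and Lemma~\ref{lem:local}(a), the gradient and Hessian of $h$ have norm at most two, and $|h|\le4R$ on $\Bc$. In particular, $|\Phi|=O(\Delta)$ on $\Xc$.

We check the remaining assumptions with~\eqref{eq:hess}. On $[0,1]$ we have $|P'|W'/W\le(r+\beta)r/(r^2+\beta^2)\le2$, so $P$ has gradient and Hessian of norm $O(1)$ on $\Xc$. Where $Q\ne0$ we have $W\ge a/8$ and $W'/W\le8$. Let $\varphi$ be a function on $\Bc$ whose value, gradient and Hessian are bounded by $A_0$, $A_1$ and $A_2$. Then on $\Xc$,
\[
\norm{\grad(Q\varphi)}=O\Bigl(A_0+\frac{A_1}a\Bigr),\qquad
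\norm{\Hess(Q\varphi)}=O\Bigl(A_0+\frac{A_1}a+\frac{A_2}{a^2}\Bigr).
\]
For $\varphi=h/R-4$ we have $A_0=O(1)$ and $A_1,A_2=O(a\beta)$. This gives
\[
\norm{\grad\Phi}=O(\Delta)=O(C),\qquad\norm{\Hess\Phi}=O(\Delta+\epsilon/a)=O(L).
\]
For $\varphi=(h_i-h)/R$, all three bounds are $O(a\beta\sqrt n)$ by Corollary~\ref{cor:hard}. This gives
\[
\norm{\grad(\phi_i-\Phi)}=O(\epsilon\sqrt n)=O(C),\qquad\norm{\Hess(\phi_i-\Phi)}=O(\epsilon\sqrt n/a)=O(\bar L).
\]
So (A1)--(A4) hold up to universal factors.

\emph{The gap.} We claim that $\Gc(r,y)\ge\epsilon/8$ whenever $(r,y)\in\Xc$ and $d(y,p_\omega)\ge R/4$. There are three cases.
\begin{enumerate}
\item If $r\le\frac14$, then $\partial_r\Phi\le\Delta P'(r)\le-\epsilon/2$, because $Q'\ge0$ and $h\le4R$. The point $z=(1,y)$ gives $\Gc\ge3\epsilon/8$.
\item If $r\ge\frac34$, then $\partial_r\Phi=\Delta P'(r)\ge3\Delta/8$. The point $z=(0,y)$ gives $\Gc\ge\Delta/4$.
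\item If $\frac14\le r\le\frac34$, follow for length $\frac14$ the unit-speed geodesic that starts tangent to $\Hy$ in the direction of $p_\omega$. By~\eqref{eq:geod}, its first coordinate stays in $[\frac14,1]$, where $W\ge a/4$. Its projection to $\Hy$ therefore advances by at most $1/a\le R/4$ along the segment from $y$ to $p_\omega$. So its endpoint $z$ lies in $\Xc$. In $\Hy$, the derivative of $h$ at $y$ in the direction of $p_\omega$ is at most $-\tanh(R/4)+\frac14\le-\frac12$. Since $W(r)\le a$, the initial slope of $\Phi$ along our geodesic is at most $-\Delta/(2aR)\le-\epsilon/2$. Hence $\Gc\ge\epsilon/8$.
\end{enumerate}
One call to $h_i$ answers one call to $\phi_i$. By Corollary~\ref{cor:hard}, an algorithm with at most $c_0nT/6$ calls has $\E\,\Gc(\hat x)\ge\epsilon/16$. Now apply~\eqref{eq:R}.
\end{proof}

\begin{rmk}
\citet{ws} suggest that decreasing step sizes might reduce the batch size of their purely stochastic method. Under their assumptions ($\bar L=\infty$), Theorem~\ref{thm:nc} shows that a method with $O(\epsilon^{-2})$ iterations needs batches of average size $\Omega(\epsilon^{-2})$ on nonconvex problems, whatever its step sizes. Also, $n_0=m$ when $C=\infty$. So their $O(\epsilon^{-3})$ bound for finite sums cannot follow from smoothness of the components alone.
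\end{rmk}

\subsection{Geodesically convex objectives in dimension two}
Without the cone, and with longer edges, the construction can be made g-convex.

\begin{theorem}[G-convex objectives]\label{thm:cvx}
There is a universal $c>0$ such that the following holds for $\epsilon\le c\min\{LD^2,CD\}$. Consider the instances that satisfy (A1)--(A3), have $\Phi$ g-convex on $\Xc$, and live on a Hadamard surface of constant curvature. Every algorithm that achieves $\E\,\Phi(\hat x)-\Phi^*\le\epsilon$ on all of them makes at least
\[
c\Bigl(n_0+\frac{\Lambda D^2}{\epsilon\log(LD^2/\epsilon)}\Bigr)
\]
gradient calls.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:coin}, applied in $\R^2$, gives the term $n_0$. If $\Lambda/(n\epsilon)$ is below a universal constant, the second term is $O(n_0)$ and we are done. Otherwise let $T$ be the largest integer with $5T\log T\le\Lambda/(n\epsilon)$, and put $\ell=5\log T$. Since $\Lambda/n\le L$,
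\[
R\le\frac{\Lambda}{n\epsilon},\qquad nT=\Omega\Bigl(\frac{\Lambda}{\epsilon\log(L/\epsilon)}\Bigr).
\]
As $T$ is large, the error $O(T^{-5/4})$ in Lemma~\ref{lem:local}(a) is at most $1/(8R)$. Take $\Xc=\Bc$, $x_0=p_\varnothing$ and
\[
\phi_i=\frac\epsilon R\Bigl(h_i+\frac{d(\cdot,p_\varnothing)^2}{16R}\Bigr).
\]
The squared-distance term in the parentheses has Hessian at least $\mathfrak g/(8R)$. Since $\rho_\omega$ is g-convex, so is $\Phi$. On $\Bc$, that term lies in $[0,R/16]$ and has gradient and Hessian of norm $O(1)$. If $y\in\Bc$ and $\rho_\omega(y)\ge R/4$, then
\[
\Phi(y)-\Phi(p_\omega)\ge\frac\epsilon R\Bigl(\frac R4-\frac{2R}{8R}-\frac R{16}\Bigr)\ge\frac\epsilon8 .
\]
Now divide all distances by $R$. The diameter becomes two, gradient norms are multiplied by $R$, and Hessian norms by $R^2$. Hence
\begin{gather*}
\norm{\grad\phi_i}=O(\epsilon\sqrt n)=O(C),\qquad\norm{\Hess\Phi}=O(\epsilon R)=O(L),\\
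\norm{\Hess\phi_i}=O(\epsilon R\sqrt n)=O(\bar L).
\end{gather*}
Corollary~\ref{cor:hard} completes the proof.
\end{proof}

For $m=\bar L=\infty$, Theorems~\ref{thm:upper} and~\ref{thm:cvx} give the complexity $\widetilde\Theta(LC^2D^4/\epsilon^3)$. In Euclidean space, projected stochastic gradient descent needs only $O(C^2D^2/\epsilon^2)$ calls. The additional factor $LD^2/\epsilon$ comes from drawing a large new batch at every Frank-Wolfe step. Up to a logarithm, no curvature-free guarantee can avoid it.

\subsection{Calls to the linear oracle}
\begin{theorem}[Hull methods]\label{thm:rlo}
Suppose that exact values and gradients of $\Phi$ are free. In the setting of Theorem~\ref{thm:nc}, every hull method needs $\Omega(L\Delta D^2/\epsilon^2)$ RLO calls. In the setting of Theorem~\ref{thm:cvx}, it needs $\Omega\bigl(LD^2/(\epsilon\log(LD^2/\epsilon))\bigr)$.
\end{theorem}
\begin{proof}
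Use the two constructions with $m=1$, so that $n=1$, $\Lambda=L$, and $T$ has the claimed order. Fix the random bits of the method, and let the RLO break ties independently of $\omega$. Let $v_0=\varnothing$, and let $v_j$ be a node such that $U_{v_j}$ contains the $\Hy$-coordinate of the $j$th answer. Let $S_j$ be the subtree of all prefixes of $v_0,\dots,v_j$, and put
\[
K_j=\min\bigl\{T,\ 2+\max_{i\le j}J_{v_i}\bigr\}.
\]
Geodesics of $\Mc$ project to geodesics of $\Hy$. By Lemma~\ref{lem:local}(d), the projection of the current hull therefore meets only cells of nodes within distance one of $S_j$. By Lemma~\ref{lem:local}(b), the objective near the hull depends only on the numbers $J_v$ with $v$ within distance two of $S_j$. These numbers are at most $K_j$.

By induction on $j$, every leaf that shares the first $K_j$ bits of $\omega$ produces the same $K_j$ and the same $v_{j+1}$. Given these bits, the remaining ones are uniform, so $v_{j+1}$ matches at most one more of them in expectation. Hence $\E K_{j+1}\le\E K_j+3$, and $\E K_N\le3N+2$. After $N$ calls, the $\Hy$-coordinate of the output lies in a cell $U_v$ with $J_v\le K_N$. For $N\le T/20$, Markov's inequality gives $J_v<T/2$ with probability at least $\frac12$. By Lemma~\ref{lem:local}(c) and the two preceding proofs, the expected error is then $\Omega(\epsilon)$.
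\end{proof}

\section{Discussion}
Among curvature-free guarantees, the nonconvex rates $\epsilon^{-4}$ and $\epsilon^{-3}$ of \citet{ws} cannot be improved, even in dimension three. Their finite-sum factor $m^{2/3}$ can be lowered to $\sqrt m$, and no further when $m\le\epsilon^{-2}$. Their g-convex rates can be improved to those of Table~\ref{tab}, which are optimal up to a logarithm.

The dependence of the hard geometry on $\epsilon$ cannot be removed in general. A fixed compact set in a fixed three-dimensional manifold has a $\sqrt\epsilon$-net of size $O(\epsilon^{-3/2})$, with a constant that depends on the set. Starting Frank-Wolfe from the best net point then gives an exact-gradient method with $O(\epsilon^{-3/2})$ calls. Our results show that this constant cannot be controlled by the diameter alone.

Several questions remain. On Hadamard surfaces, we have only placed the exponent for exact gradients between $1$ and $5/3$. Theorem~\ref{thm:surface} also counts only oracle calls, and its net may be exponentially large. We do not know whether the logarithm in Theorem~\ref{thm:cvx} is necessary, or whether the rate $\epsilon^{-3}$ persists when every sample is g-convex. Finally, Theorem~\ref{thm:rlo} is restricted to hull methods.

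\end{document}
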